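# Learning Tree Automata without Equivalence Queries: A Dichotomy for Rewriting Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Term rewriting advice reduces the number of equivalence queries in experiments on learning tree automata. We determine when it removes them altogether. For advice that axiomatizes a finite algebra, we prove a dichotomy. If the algebra has a Maltsev term, then every $n$-state target can be learned in randomized polynomial time from $n$ and membership queries alone, however the symbols outside the advice behave. Otherwise, $n^{\Omega(\log n)}$ membership queries are necessary. For arbitrary advice, we give an exact algebraic condition and show that it is undecidable. We also show that flat rules, and familiar rules such as associativity and distributivity, leave a polynomial learner with $\Omega(n/\log n)$ equivalence queries in the worst case.

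## 1 Introduction

**Active automata learning.** An active learner identifies an unknown regular language by questioning a teacher. A *membership query* asks for the label of one input. An *equivalence query* submits an automaton, which the teacher either accepts or refutes with a counterexample. With both kinds of queries, word automata [2] and tree automata [9, 21] can be learned in polynomial time, and $n$ equivalence queries suffice for a target with $n$ states.

**The cost of equivalence queries.** Running a black-box system answers a membership query, but an equivalence query can usually only be approximated by testing. In general this is unavoidable. Even if $n$ is known, membership queries alone need exponentially many attempts, because the target may accept just one secret input [1].

**Rewrite rules as advice.** Fica and Otop [10] proposed giving the learner rewrite rules that preserve membership in the target language. Kopystiański and Otop [14] developed this idea for trees. Their learner turns each violation of a rule into a counterexample. On their random targets, associativity and distributivity saved most equivalence queries, while commutativity saved none, and they suggest that very short rules are unlikely to help. These findings are experimental and raise the following question.

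> *Which rewrite rules can replace equivalence queries?*

Advice typically concerns only some of the symbols. For example, we may know the laws of the connectives of a logic and nothing about its modalities. We therefore ask for advice that works however the remaining symbols behave.

**Tabular advice and Maltsev terms.** We call advice *tabular* if it axiomatizes the laws of a finite algebra, its *table*. The axioms of semilattices, distributive lattices and Boolean algebras are tabular, as are the laws of any finite group or finite-valued logic. A *Maltsev term* is a term $m$ satisfying
$$m(X,Y,Y)\approx X\approx m(Y,Y,X).$$
An example is $XY^{-1}Z$ in a group.

**Contributions.** Below, the learner is randomized and knows a bound $n$ on the number of states.

1. We characterize all advice under which polynomially many membership queries suffice. The condition is that some random term returns each of its $N$ arguments with probability $n^{-O(1)}$, independently of $N$. If it fails, no constant number of equivalence queries suffices (Section 3, Theorem 12).
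2. Our main result is a dichotomy for tabular advice. If the table has a Maltsev term, the target can be learned in polynomial time with non-adaptive membership queries and **no equivalence queries**. Otherwise, learning takes $n^{\Omega(\log n)}$ membership queries, and polynomially many must be accompanied by $\Omega(\log n)$ equivalence queries (Section 4, Theorem 18).
3. Two rules of depth at most two can replace all equivalence queries. In contrast, every nontrivial set of rules of depth at most one leaves $\Omega(n/\log n)$ of them. This proves a worst-case form of the suggestion in [14]. The same bound holds for associativity, commutativity, distributivity, idempotence and absorption (Section 5).
4. Whether advice replaces equivalence queries is decidable from a table, but undecidable from a finite set of rules (Section 6).

Running times refer to trees stored as directed acyclic graphs, as in [16]. The lower bounds use a fixed set of at most four symbols that the advice does not mention. They are worst-case bounds and do not conflict with the experiments in [14].

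**Related work.** The closest positive results are those of Rivest and Schapire [19, 20], who learn permutation automata by random walks, without counterexamples. There every letter is invertible. Proposition 19 uses their random-walk idea, as does random generation in groups [3], but Maltsev algebras need not supply suitable permutations. Our learner uses a state cover and distinguishing tests, in the manner of conformance testing [8, 22]; see [15] for small test suites under structural assumptions. Trade-offs between the two kinds of queries, without advice, were studied in [5]. Our Lemma 8 is a form of the hidden-password argument of [1, 5].

Maltsev operations and their generalizations also yield algorithms for learning invariant relations from equivalence queries [13], which is a different problem. Our main construction has two known ingredients. One is the description of minimal congruences in Maltsev algebras [11, 12], which we prove in the form needed. The other is the use of two correlated, individually uniform linear queries, familiar from private information retrieval [7].

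## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ denotes the binary logarithm.

### 2.1 Terms and trees

A **signature** is a finite set of symbols with arities. A **tree** is a term without variables, and signatures of tree languages contain a constant. Terms are stored as directed acyclic graphs, and the **size** of a term is its number of nodes.

### 2.2 Algebras

A **$\Sigma$-algebra** $A$ is a nonempty set with an operation for every symbol of $\Sigma$. A term $t$ induces an operation $t^A$, and $A$ satisfies the **identity** $s\approx t$ if $s^A=t^A$. Identities pass to subalgebras, quotients and products; see [6] for background.

A **polynomial** of $A$ is obtained from a term operation by fixing some of its arguments. A **congruence** is an equivalence relation preserved by all operations, and hence by all polynomials. In particular, if a polynomial $p$ satisfies $p(x,\dots,x)=x$, then every congruence class is closed under $p$. A congruence is **minimal** if it is minimal among those different from equality. The following fact is standard.

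**Fact 1.** *Let $A$ have a Maltsev term $m$ and a minimal congruence $\beta$. If $(a,b),(a',b')\in\beta$ and $a\ne b$, then some unary polynomial maps $a$ to $a'$ and $b$ to $b'$.*

*Proof.* The pairs $(f(a),f(b))$, for unary polynomials $f$, form a reflexive subalgebra $S$ of $A^2$ with $(a,b)\in S\subseteq\beta$. Applying $m$ to $(x,x),(x,y),(y,y)$ gives $(y,x)$. Applying it to $(x,y),(y,y),(y,z)$ gives $(x,z)$. Thus $S$ is a congruence, and $S=\beta$. ∎

### 2.3 Tree automata and advice

A deterministic bottom-up tree automaton (**DFTA**) over $\mathcal F$ is a finite $\mathcal F$-algebra of states with a set of accepting states. It accepts the trees that evaluate to an accepting state.

**Advice** is a set $\mathcal R$ of rules $l\to r$ over a signature $\Sigma\subseteq\mathcal F$. We allow $\mathcal R$ to be infinite. It is **consistent** with a language if rewriting a tree never changes its membership. A **model** of $\mathcal R$ is a *finite* $\Sigma$-algebra satisfying $l\approx r$ for every rule. An algebra with additional operations is a model if its $\Sigma$-operations form one. A model is **nontrivial** if it has at least two elements.

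**Fact 2** ([14, Section 3.1]). *Advice is consistent with a regular tree language if and only if the minimal DFTA of the language is a model of the advice.*

The minimal DFTA is a quotient of a subalgebra of every DFTA for the same language. Hence the languages consistent with $\mathcal R$ that need at most $n$ states are exactly those recognized by models with at most $n$ elements. We call them **$n$-state targets**.

### 2.4 Learning with a query budget

**Definition 3.** An **$(M,E)$-learner** for $n$-state targets over $\mathcal F$ is a randomized strategy that asks at most $M$ membership queries and at most $E$ equivalence queries. For every such target and every teacher, it must output a DFTA for the target with probability at least $2/3$.

The advice $\mathcal R$ **replaces equivalence queries** if for every $\mathcal F\supseteq\Sigma$ there is a polynomial $M$ such that $n$-state targets over $\mathcal F$ have an $(M(n),0)$-learner for all $n$.

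The definition restricts neither computation nor the submitted hypotheses. We regard $\mathcal R$ and $\mathcal F$ as fixed, so constants and exponents may depend on them.

## 3 Learning without equivalence queries

In this section, we reduce our question to a property of the advice alone. We first show how this property yields a learner, and then prove that it is necessary.

**Definition 4.** An **$(n,N,p)$-sampler** for $\mathcal R$ is a random $\Sigma$-term $\tau(X_1,\dots,X_N)$ such that
$$\Pr[\tau^A(\bar a)=a_i]\ge p$$
for every model $A$ with at most $n$ elements, every $\bar a\in A^N$ and every $i\in[N]$.

The advice is **samplable** if, for some constant $c$, there are $(n,N,n^{-c})$-samplers for all $n\ge2$ and $N\ge1$. It is **efficiently samplable** if they can be drawn in time polynomial in $n$ and $N$.

A random variable $X_i$ always achieves $p=1/N$. The point is to remove the dependence on $N$. One can then shorten a long list of trees without losing any of the states that they reach.

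### 3.1 From samplers to learners

A list of trees **covers** an algebra if every element that is the value of a tree is the value of a tree in the list.

**Lemma 5.** *Let $\mathcal R$ be samplable with exponent $c$, let $\mathcal F\supseteq\Sigma$, $n\geq2$ and $0<\delta<1$. There is a random list of $K=\lceil n^c\ln(n^2/\delta)\rceil$ trees that covers any given model over $\mathcal F$ with at most $n$ elements with probability at least $1-\delta$. If $\mathcal R$ is efficiently samplable, the list can be drawn in time polynomial in $n$ and $\log(1/\delta)$.*

*Proof.* For a list $U$, let $U^+$ consist of $U$ and all trees $f(t_1,\dots,t_r)$ with $f\in\mathcal F$ and $t_1,\dots,t_r\in U$. In particular, $U^+$ contains the constants. Let $U_0$ be empty. Obtain $U_{j+1}$ by drawing $K$ independent terms from the sampler with $N=|U_j^+|$, and substituting the members of $U_j^+$ for their variables. Output $U_n$.

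Fix a model $A$. A value taken by $U_j^+$ is missed by $U_{j+1}$ with probability at most $(1-n^{-c})^K\le\delta/n^2$. There are at most $n$ values and $n$ rounds, so with probability at least $1-\delta$ no value is ever missed. In that case, the set of values grows in each round until it is closed under all operations. Hence $U_n$ covers $A$.

The number $|U_j^+|$ is polynomial in $K$. With efficient samplers, each round therefore adds polynomially many nodes to a shared graph. ∎

**Lemma 6.** *If $\mathcal R$ is samplable, then the minimal DFTA of an $n$-state target can be found with probability at least $1-\delta$ by $\mathrm{poly}(n,\log(1/\delta))$ non-adaptive membership queries. If $\mathcal R$ is efficiently samplable, the running time is polynomial as well.*

*Proof.* Let $A$ be the minimal DFTA. Draw a list $U$ by Lemma 5 for $\mathcal F$, $n$ and $\delta/2$. Add a fresh constant $\square$, and draw a list $W$ for $\mathcal F\cup\{\square\}$, $n^2$ and $\delta/(2n^2)$.

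For states $q\neq q'$, let $A_{q,q'}$ be $A^2$ with $\square$ interpreted as $(q,q')$. It is a model with at most $n^2$ elements. With probability at least $1-\delta$, the list $U$ covers $A$ and the list $W$ covers every $A_{q,q'}$. Assume this is so.

Query every $t\in U$, and every tree $w[\square\to t]$ with $w\in W$ and $t\in U^+$. Call the answers for $w[\square\to t]$, as $w$ ranges over $W$, the *row* of $t$. Trees reaching the same state have the same row.

Suppose that $t,t'$ reach different states $q,q'$. By minimality, a context distinguishes these states. So some tree evaluates in $A_{q,q'}$ to a pair with exactly one accepting component. Some $w\in W$ has the same value, and the rows of $t$ and $t'$ differ at $w$.

Thus the distinct rows of $U$ are the states of $A$. The rows of $U^+$ give the transitions, and the labels of $U$ give the accepting states. ∎

**Remark 7 (Unknown number of states).** Suppose that $\mathcal R$ is efficiently samplable and $n$ is not given. For $j=1,2,\dots$, apply Lemma 6 with bound $n_j=2^{2^j}$ and $\delta=2^{-n_j}$. Submit the result as an equivalence query, using an arbitrary DFTA if the rows define none. The first $n_j\geq n$ is $O(n^2)$, and from then on stage $j$ fails with probability at most $2^{-n_j}$. This learner never errs. In expectation it takes polynomial time and asks $O(\log\log n)$ equivalence queries. It never reads a counterexample.

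### 3.2 From learners to samplers

All our lower bounds hide several independent secrets in the target. The teacher gives away at most one secret per equivalence query.

**Lemma 8.** *Let $T_1,\dots,T_k$ be pairwise disjoint sets of trees. Let $L_i\subseteq T_i$ be independent random nonempty sets with $\Pr[t\in L_i]\le\varepsilon$ for all $t$ and $i$. Suppose that $L=L_1\cup\dots\cup L_k$ is always an $n$-state target. If there is an $(M,E)$-learner with $E<k$, then $(M+k)\varepsilon\ge2/3$.*

*Proof.* Fix the learner's random choices. Count its output as a final hypothesis, so that it produces at most $k$ hypotheses $H_1,H_2,\dots$. The teacher answers $H_j$ with the first tree of $T_j$, in a fixed order, on which $H_j$ and $L_j$ differ. If there is none, it gives any correct answer.

Consider a modified run in which membership queries asked after $H_{j-1}$ and before $H_j$ are answered according to $L_1\cup\dots\cup L_{j-1}$. Stop this run if it would exceed the budget, or if some $H_j$ agrees with $L_j$ on $T_j$. Up to the submission of $H_j$, the modified run depends only on $L_1,\dots,L_{j-1}$.

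A query asked between $H_{j-1}$ and $H_j$ lies in at most one $T_i$. It therefore belongs to $L_j\cup\dots\cup L_k$ with probability at most $\varepsilon$. Likewise, $H_j$ agrees with $L_j$ on $T_j$ with probability at most $\varepsilon$. Indeed, for agreement $H_j$ must accept some tree of $T_j$, and the first such tree must belong to $L_j$.

If none of these at most $M+k$ events occurs, the actual run equals the modified run and its output is wrong. So the learner succeeds with probability at most $(M+k)\varepsilon$. ∎

**Remark 9 (Size of counterexamples).** In our applications, every $L_i$ contains a tree of size $O(n)$. The proof is unchanged if the teacher compares $H_j$ with $L_j$ only on trees of that size. So the lower bounds also apply to budgets that are polynomial in $n$ and in the size of the largest counterexample.

The following notion is dual to that of a sampler.

**Definition 10.** An **$(n_0,N,p)$-obstacle** is a random triple $(A,\bar a,i)$, consisting of a model with at most $n_0$ elements, a tuple $\bar a\in A^N$ and an index $i\in[N]$, such that $\Pr[\tau^A(\bar a)=a_i]\le p$ for every $\Sigma$-term $\tau(X_1,\dots,X_N)$.

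Let $\mathcal F_1$ extend $\Sigma$ with a fresh constant $\#$ and fresh unary symbols $\mathsf{next}$ and $\mathsf{load}$. We now place many copies of an obstacle in one automaton, while paying the factor $N$ in the number of states only once.

**Lemma 11.** *Suppose that $\mathcal R$ has an $(n_0,N,p)$-obstacle and a model with $b\ge2$ elements. Let $k,s\geq 1$ and $n\ge bksN\,n_0^{ks}$. If $n$-state targets over $\mathcal F_1$ have an $(M,E)$-learner with $E<k$, then $(M+k)p^s\ge2/3$.*

*Proof.* Call the elements of $[k]\times[s]$ *registers*. For each register $\rho$, draw an independent triple $(A_\rho,\bar a^\rho,i_\rho)$ from the obstacle. Let $P$ be a power of the $b$-element model with $ksN\le|P|\le bksN$. Label the elements of $P$ by pairs $(\rho,i)$ of a register and an index, using every pair at least once.

The automaton is $P\times\prod_\rho A_\rho$, with $\Sigma$ acting coordinatewise. It is a model with at most $n$ elements. We call its first coordinate the *pointer*, and interpret the new symbols as follows:

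- $\#$ has a fixed pointer and holds $a^\rho_1$ in each register $\rho$;
- $\mathsf{next}$ moves the pointer along a fixed cycle through all of $P$;
- $\mathsf{load}$ writes $a^\rho_i$ into register $\rho$, where $(\rho,i)$ is the label of the pointer.

The unary symbols leave all other coordinates unchanged. By induction on a tree $t$, its pointer does not depend on the random triples. By the same induction, its register $\rho$ holds $\tau^{A_\rho}(\bar a^\rho)$ for a $\Sigma$-term $\tau$ depending only on $t$ and $\rho$.

Let $T_j$ consist of the trees whose pointer is labelled by a register in $\{j\}\times[s]$. Let $L_j$ consist of the trees of $T_j$ in which every register $\rho\in\{j\}\times[s]$ holds $a^\rho_{i_\rho}$. The sets $L_j$ are independent, and $\Pr[t\in L_j]\le p^s$ for every $t$. Their union is recognized by the automaton with a suitable accepting set.

To obtain a tree in $L_j$, go around the cycle, load the $s$ required values, and stop at a suitable pointer. This tree has size $O(n)$. Lemma 8 now applies. ∎

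**Theorem 12.** *For all advice $\mathcal R$, the following are equivalent:*

1. *$\mathcal R$ replaces equivalence queries;*
2. *for some polynomial $M$ and constant $E$, the $n$-state targets over $\mathcal F_1$ have an $(M(n),E)$-learner for all $n$;*
3. *$\mathcal R$ is samplable.*

*Proof.* Lemma 6 shows that (3) implies (1), and (1) clearly implies (2). Assume (2), with $M(n)\le n^\gamma$ for $n\ge2$. Put $k=E+1$ and $c=2k\gamma+1$.

Suppose that there is no $(n_0,N,n_0^{-c})$-sampler for some $n_0\ge2$ and $N$. Then $\mathcal R$ has a nontrivial model, since otherwise $X_1$ would be a sampler. Consider the game in which one player chooses $\tau$, the other chooses $(A,\bar a,i)$ with $|A|\leq n_0$, and the first wins if $\tau^A(\bar a)=a_i$. There are finitely many triples up to isomorphism, and terms have finitely many behaviours on them. The minimax theorem therefore gives an $(n_0,N,n_0^{-c})$-obstacle.

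For all large $s$, Lemma 11 applies with $n=n_0^{2ks}$ and gives
$$(n_0^{2ks\gamma}+k)\,n_0^{-cs}\ge 2/3.$$
The left-hand side tends to $0$ as $s$ grows, a contradiction. ∎

## 4 A dichotomy for tabular advice

In this section, we determine which tabular advice is samplable. We first show that a Maltsev term is necessary. Next, we recall the structure of minimal congruences, and use it to construct efficient samplers.

**Definition 13.** The advice $\mathcal R$ is **tabular** if it has a model $D$, called a **table**, such that every model of $\mathcal R$ satisfies all identities of $D$.

Every finite algebra is a table for the set of rules valid in it.

### 4.1 Advice without a Maltsev term

The lower bound does not require tabularity.

**Lemma 14.** *If some model of $\mathcal R$ has no Maltsev term, then every $(M,E)$-learner for $n$-state targets over $\mathcal F_1$ satisfies*
$$(E+1)\log(M+n)=\Omega(\log^2 n).$$

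*Proof.* Let $D$ be such a model. Its binary term operations form a subalgebra $A$ of $D^{D^2}$. This is a nontrivial model; let $n_0=|A|$, and let $x,y\in A$ be the two projections.

Choose $i\in[N]$ uniformly, and let $\bar a$ have $x$ at position $i$ and $y$ elsewhere. Suppose that a term $\tau$ returns $x$ for two different choices $i,j$. Define $m(X,Y,Z)$ by substituting $X$ for $X_i$, $Z$ for $X_j$, and $Y$ for all other variables of $\tau$. Then $m(x,y,y)=x=m(y,y,x)$, so $m$ is a Maltsev term of $D$. This is impossible. Hence we have an $(n_0,N,1/N)$-obstacle for every $N$.

For large $n$, put
$$N=\lfloor n^{1/3}\rfloor,\qquad k=E+1,\qquad s=\left\lceil\frac{\log(2(M+n))}{\log N}\right\rceil.$$
Suppose that $n_0^{ks}\le n^{1/3}$. Then $ks\le\log n$, and Lemma 11 applies with $b=n_0$. It gives $2/3\le(M+k)N^{-s}\le1/2$, which is false. Therefore $ks=\Omega(\log n)$. Since $s=O(\log(M+n)/\log n)$, the bound follows. ∎

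### 4.2 Minimal congruences

Call a ternary operation $p$ a **guard** if
$$p(x,x,z)=z\qquad\text{and}\qquad p(x,y,x)=x$$
for all $x,y,z$. If $p$ and $q$ are guards, then so is their *product* $p(x,y,q(x,y,z))$.

A Maltsev term $m$ turns any ternary operation $h$ into a guard $\widehat h$:
$$h^\circ(x,y,z)=m\big(h(x,y,z),\,h(x,x,z),\,z\big),$$
$$\widehat h(x,y,z)=m\big(h^\circ(x,y,z),\,h^\circ(x,y,x),\,x\big).$$
Indeed, $h^\circ(x,x,z)=z$, so $\widehat h(x,x,z)=m(z,x,x)=z$. In $\widehat h(x,y,x)$ the first two arguments of $m$ coincide, so the value is $x$. If $h$ is already a guard, then $\widehat h=h$.

A guard **discriminates** a congruence $\beta$ if $p(x,y,z)=x$ whenever $x,y,z$ lie in one $\beta$-class and $x\ne y$.

The next lemma is a form of the classical alternative between abelian and non-abelian congruences [11, 12]. Its second case uses interpolation in the style of [17].

**Lemma 15.** *Let $C$ be a finite algebra with a Maltsev term $m$ and a minimal congruence $\beta$. At least one of the following holds:*

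*(A) every $\beta$-class carries an abelian group in which $m(x,y,z)=x-y+z$;*

*(B) some polynomial of $C$ is a guard that discriminates $\beta$.*

*Proof.* Consider the equation
$$h(a',b')=m\big(h(a',b),\,h(a,b),\,h(a,b')\big)\tag{1}$$
for binary polynomials $h$ and pairs $(a,a'),(b,b')\in\beta$.

*Case 1: equation (1) always holds.* Fix a class $G$ and $o\in G$. The operation $x+y=m(x,o,y)$ on $G$ has neutral element $o$. For $x,y,z\in G$, apply (1) as follows.

- Take $h(X,Y)=m(Y,o,X)$ and the pairs $(o,x),(o,y)$. This gives $y+x=x+y$.
- Take $h(X,Y)=(X+y)+Y$, and then $h(X,Y)=X+(y+Y)$, with the pairs $(o,x),(o,z)$. Both $(x+y)+z$ and $x+(y+z)$ equal $m(x+y,y,y+z)$.
- Take $h(X,Y)=m(X,y,Y)$ and the pairs $(y,x),(o,z)$. This gives $m(x,y,z)=m(x,y,o)+z$.

Putting $z=y$ in the last equation gives $x=m(x,y,o)+y$. So inverses exist and $m(x,y,o)=x-y$. This proves (A).

*Case 2: equation (1) fails for some $h,a,a',b,b'$.* Let $c'$ be its left-hand side and $c$ its right-hand side. They are distinct, and both are $\beta$-related to $h(a,b)$. The polynomial
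$$g(x,y)=m\Big(h(x,y),\ m\big(h(x,b),h(a,b),h(a,y)\big),\ c\Big)$$
takes the value $c$ if $x=a$ or $y=b$, and $g(a',b')=c'$.

We claim that for all $u,v,w$ in one class with $u\ne v$ and $u\ne w$, some polynomial guard $p$ satisfies $p(u,v,w)=u$. By Fact 1, there are unary polynomials with
$$f_1\colon(u,v)\mapsto(a,a'),\qquad f_2\colon(u,w)\mapsto(b,b'),\qquad f_3\colon(c,c')\mapsto(w,u).$$
Let $r(x,y,z)=f_3(g(f_1(y),f_2(z)))$. Then $r(u,v,w)=u$, while $r$ takes the value $w$ if $y=u$ or $z=u$. Hence
$$r^\circ(u,v,w)=m(u,w,w)=u,\qquad r^\circ(u,v,u)=m(w,w,u)=u.$$
So $p=\widehat r$ proves the claim.

Now consider the triples $(u,v,w)$ that lie in one class and have $u\ne v$. Choose a polynomial guard $t$ that returns the first argument on as many of them as possible. Suppose that $t(u,v,w)=w'\ne u$ for one of them. Then $w'$ lies in the same class, so the claim gives a guard $p$ with $p(u,v,w')=u$. The product $p(x,y,t(x,y,z))$ returns the first argument on $(u,v,w)$, and also wherever $t$ does. This contradicts the choice of $t$, and proves (B). ∎

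### 4.3 Constructing samplers

Fix a table $D$ with $d$ elements and a Maltsev term $m$. Then $m$ is a Maltsev term of every model.

We start from the list $(X_1,\dots,X_N)$ and transform it in a bounded number of rounds. In the unknown model, a round preserves the value of any given entry with probability at least $n^{-2}$. In the table, it brings the entries closer together with certainty. At the end, all entries are equal in the table, and hence in every model.

A **valuation** is a map $v\colon\{X_1,\dots,X_N\}\to D$, extended to terms. Let $D_v$ be the subalgebra generated by its values. For a list $\bar s=(s_1,\dots,s_N)$ of terms in $X_1,\dots,X_N$, its **spread** $\kappa_v(\bar s)$ is the least congruence of $D_v$ that has all $v(s_i)$ in one class. That class is the **block** of $\bar s$ under $v$. A term $\mu$ with three additional variables $x,y,z$ induces a ternary polynomial $\mu^v$ of $D_v$.

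A round is specified by a subalgebra $B$ of $D$, a congruence $\beta$ of $B$ other than equality, and a congruence $\alpha$ that is maximal among those strictly below $\beta$. Fix these for the next two lemmas. Both constructions take polynomial time, and the number of nodes they add is bounded by a polynomial in $N$ alone.

**Lemma 16.** *Given a list $\bar s$, one can construct a term $\mu$ such that, for every valuation $v$:*

1. *the block of $\bar s$ is closed under $\mu^v$;*
2. *if $D_v=B$ and $\kappa_v(\bar s)=\beta$, then some set $G\subseteq B/\alpha$ containing the classes of all $v(s_i)$ carries an abelian group on which $\mu^v$ induces $x-y+z$.*

*Proof.* Apply Lemma 15 to $C=B/\alpha$ and its minimal congruence $\beta/\alpha$. In case (A), take $\mu=m$. In case (B), let $t$ be a polynomial guard that discriminates $\beta/\alpha$. The constants used by $t$ need not be available as terms, so we first simulate $t$ for all valuations at once.

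For each tuple $\bar b\in B^d$ that generates $B$, fix a term $h_{\bar b}(x,y,z,Y_1,\dots,Y_d)$ that induces $t$ on $C$ when $\bar Y=\bar b$. Such a term exists because every element of $B$ is a term in $\bar b$. Let $\Delta$ be the product, in any order, of the $O(N^d)$ guards
$$\widehat{h_{\bar b}}(x,y,z,X_{i_1},\dots,X_{i_d}),$$
over all these $\bar b$ and all $i_1,\dots,i_d\in[N]$. Here the hat refers to the variables $x,y,z$. For every $v$, the polynomial $\Delta^v$ is a guard, so every congruence class of $D_v$ is closed under it.

If $D_v=B$, then the values of some $d$ variables generate $B$, so one factor induces $t$. Take $x,y,z$ in one class of $\beta/\alpha$, with $x\ne y$. The factors applied before $t$ keep the third argument in this class. The factor $t$ changes it to $x$, and all later factors keep it equal to $x$. Thus $\Delta^v$ induces a guard that discriminates $\beta/\alpha$.

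Within a class of $\beta/\alpha$, the usual switching term [6] gives
$$\Delta\big(\Delta(x,y,z),\,\Delta(x,y,w),\,w\big)=\begin{cases}z&\text{if }x=y,\\ w&\text{otherwise.}\end{cases}$$
By nesting it, we can implement within a class any fixed decision tree that tests its arguments for equality and returns one of them.

Assume also that $\kappa_v(\bar s)=\beta$, so all entries lie in one such class. We scan $s_1,\dots,s_N$ and maintain $d$ terms $p_1,\dots,p_d$, initially all equal to $s_1$. The invariant is that, in $C$, the terms $p_1,\dots,p_r$ list the $r$ distinct values seen so far, and the others equal $p_1$. Equality tests determine $r$ and whether the next entry is new. So each update is performed by fixed decision trees, which do not depend on $v$.

After the scan, let $\mu$ implement the following decision tree. If $x=p_i$, $y=p_j$ and $z=p_k$ with $i,j,k\in[r]$, it returns $p_l$, where $l\in[r]$ and $l\equiv i-j+k\pmod r$. Otherwise it returns $p_1$. This proves (2), with $G=\{p_1,\dots,p_r\}$ a cyclic group.

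Finally, $\mu$ is built from $x,y,z$ and the entries of $\bar s$ using only $\Delta$. So (1) holds for every valuation. ∎

The group in Lemma 16 depends on the valuation, and $\mu$ need not behave like a group operation in the unknown model. The next lemma avoids this difficulty. It expresses each entry, modulo $\alpha$, through two random terms whose individual distributions do not depend on the entry. It then guesses the values of these two terms independently.

**Lemma 17.** *Given a list $\bar s$, one can draw a list $\bar s'$ with the following properties.*

1. *For every outcome and every valuation $v$, we have $\kappa_v(\bar s')\subseteq\kappa_v(\bar s)$. If $D_v=B$ and $\kappa_v(\bar s)=\beta$, then $\kappa_v(\bar s')\subseteq\alpha$.*
2. *For every model $A$ with at most $n$ elements, every $\bar a\in A^N$ and every $i$, the terms $s_i'$ and $s_i$ have the same value at $\bar a$ with probability at least $n^{-2}$.*

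*Proof.* Take $\mu$ from Lemma 16 and put $\omega=d!$. For $\eta\in\mathbb Z_\omega^N$, define a term $\sigma(\eta)$ as follows. Start with $s_1$ and, for $j=1,\dots,N$, apply the map $x\mapsto\mu(x,s_1,s_j)$ exactly $\eta_j$ times, where $0\le\eta_j<\omega$.

Choose $\eta,\xi,\zeta\in\mathbb Z_\omega^N$ independently and uniformly. Writing $e_i$ for the $i$-th unit vector, put
$$u_i=\mu\big(\sigma(\eta+e_i),\,\sigma(\eta),\,s_1\big),\qquad u=\mu\big(\sigma(\xi),\,\sigma(\zeta),\,s_1\big),$$
$$s_i'=m(s_i,u_i,u).$$

*Property 1.* The block of $\bar s$ is closed under $\mu^v$ and $m$, so it contains every $v(s_i')$. This gives the first inclusion. Now let $D_v=B$ and $\kappa_v(\bar s)=\beta$, and evaluate in the group $G$ of Lemma 16. We have
$$\sigma(\eta)=s_1+\sum_j\eta_j(s_j-s_1).$$
The order of $G$ divides $\omega$, so $\sigma(\eta+e_i)-\sigma(\eta)=s_i-s_1$. Hence $u_i=s_i$ in $B/\alpha$, and there $s_i'=m(s_i,s_i,u)=u$ for all $i$. Thus $\kappa_v(\bar s')\subseteq\alpha$.

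*Property 2.* Evaluate all terms in $A$ at $\bar a$. Let $V$ and $V'$ be the values of $\sigma(\eta+e_i)$ and $\sigma(\eta)$. They have the same distribution $\nu$, whose entropy $H(\nu)$ is at most $\log n$. The values of $\sigma(\xi)$ and $\sigma(\zeta)$ are two further independent samples from $\nu$. If they equal $V$ and $V'$ respectively, then $u=u_i$. By Jensen's inequality,
$$\Pr[u=u_i]\ \ge\ \mathbb E\big[\nu(V)\nu(V')\big]\ \ge\ 2^{\mathbb E\log\nu(V)+\mathbb E\log\nu(V')}\ =\ 2^{-2H(\nu)}\ \ge\ n^{-2}.$$
When $u=u_i$, we get $s_i'=m(s_i,u,u)=s_i$. ∎

We can now prove the main result.

**Theorem 18 (Dichotomy).** *Let $\mathcal R$ be tabular advice with table $D$.*

1. *If $D$ has a Maltsev term, then $\mathcal R$ is efficiently samplable. Consequently, for every $\mathcal F\supseteq\Sigma$, a randomized algorithm, given $n$ and $\delta$, finds the minimal DFTA of any $n$-state target with probability at least $1-\delta$. It runs in time $\mathrm{poly}(n,\log(1/\delta))$ and asks only non-adaptive membership queries.*
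2. *If $D$ has no Maltsev term, then learning $n$-state targets over $\mathcal F_1$ without equivalence queries takes $n^{\Omega(\log n)}$ membership queries. With polynomially many membership queries, it takes $\Omega(\log n)$ equivalence queries.*

*Proof.* Part (2) follows from Lemma 14.

For part (1), list all pairs $(B,\beta)$ of a subalgebra of $D$ and a congruence of it other than equality. Order them so that $(B,\beta')$ precedes $(B,\beta)$ whenever $\beta'\supsetneq\beta$. Their number $h$ depends only on $D$. Start with $\bar s=(X_1,\dots,X_N)$. Apply Lemma 17 once for each pair, with any admissible $\alpha$ and fresh randomness. Let $\tau$ be the first entry of the final list. It is constructed in time polynomial in $N$.

Fix a valuation $v$. We claim that after every round, $\kappa_v$ differs from all $\beta$ for which $(D_v,\beta)$ has been processed. These congruences form an upward closed set, and spreads only decrease. So a round cannot move $\kappa_v$ to a congruence processed earlier. Suppose that $\kappa_v=\beta$ just after the round for $(D_v,\beta)$. Before that round, the spread contained $\beta$. All larger congruences had been processed, so the spread was equal to $\beta$. Lemma 17(1) then puts the new spread inside $\alpha$, a contradiction. This proves the claim.

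At the end, $\kappa_v$ is therefore equality for every $v$. So, for every outcome, the final list satisfies the identities $s_1\approx s_2\approx\dots\approx s_N$ in $D$. By tabularity, these identities hold in every model.

Now fix a model $A$ with at most $n$ elements, $\bar a\in A^N$ and $i\in[N]$. Lemma 17(2) holds for every input list. Hence the $i$-th entry keeps the value $a_i$ through all rounds with probability at least $n^{-2h}$. In that event, $\tau^A(\bar a)=a_i$. Thus $\tau$ is an $(n,N,n^{-2h})$-sampler, and Lemma 6 completes the proof. ∎

## 5 Examples of strong and weak advice

We apply the dichotomy to logical connectives, and then treat families of rules that need not be tabular.

### 5.1 Logical connectives

**Description logics.** The Boolean algebra axioms for $\sqcap,\sqcup,\neg$ have a two-element table, in which $X\oplus Y\oplus Z$ is a Maltsev term. They replace equivalence queries even if nothing is assumed about role restrictions or other constructors.

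The axioms for $\sqcap$ alone, or for $\sqcap$ and $\sqcup$, do not. Their tables preserve a nontrivial partial order, which excludes a Maltsev term: $a<b$ would give $b=m(a,a,b)\le m(a,b,b)=a$.

**Many-valued logics.** The tables of the finite-valued Gödel and Łukasiewicz logics have the Maltsev term
$$((X\Rightarrow Y)\Rightarrow Z)\wedge((Z\Rightarrow Y)\Rightarrow X).$$
So their laws replace equivalence queries. The laws of Kleene's three-valued logic do not, as its connectives preserve the order that puts *unknown* below both truth values. In all these cases the advice can be taken finite, since a finite algebra with lattice operations has a finite basis of identities [4].

### 5.2 Cancellation rules

The following rules hold in every group, with $q(X,Y,Z)=XY^{-1}Z$.

**Proposition 19.** *Let $q$ be a ternary term. If every model of $\mathcal R$ satisfies*
$$q(Y,Y,Z)\to Z,\qquad q(q(X,Y,Z),Z,Y)\to X,\tag{2}$$
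*then $\mathcal R$ is efficiently samplable.*

*Proof.* Put $T=32Nn^4$ and choose $t\in\{0,\dots,T-1\}$ uniformly. Start with $X_1$ and perform $t$ steps. A step does nothing with probability $1/2$, and otherwise applies $x\mapsto q(x,X_1,X_i)$ for a uniform $i\in[N]$.

Fix a model with at most $n$ elements and a tuple $\bar a$. By (2), the map $g_i(x)=q(x,a_1,a_i)$ is a permutation with $g_i(a_1)=a_i$. Let $\nu_t$ be the distribution after $t$ steps, and put
$$\varepsilon_t=\sum_i\|\nu_t-g_i\nu_t\|_2^2.$$
Convexity and the parallelogram law give $\|\nu_{t+1}\|_2^2\le\|\nu_t\|_2^2-\varepsilon_t/(4N)$. So $\sum_{t<T}\varepsilon_t\le4N$, and at least half of all $t$ satisfy $\varepsilon_t\le1/(4n^4)$.

For such $t$, the probabilities of $x$ and $g_i(x)$ always differ by at most $1/(2n^2)$. The orbit of $a_1$ supports $\nu_t$, has at most $n$ elements, and contains an element of probability at least $1/n$. Hence all its elements, including every $a_i$, have probability at least $1/(2n)$. We obtain an $(n,N,1/(4n))$-sampler. ∎

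This argument cannot replace Section 4. Three-valued Gödel logic has a congruence with classes $\{0\}$ and $\{\frac12,1\}$. For a term satisfying (2), the map $x\mapsto q(x,1,0)$ would inject the second class into the first.

### 5.3 Flat and monotone rules

Advice is **flat** if each side of each rule is a variable, a constant, or one symbol applied to variables and constants. It is **monotone** if it has a model on $\{0,1\}$ whose operations are all monotone.

The associativity, commutativity, distributivity, idempotence and absorption rules of [14] are monotone, also in combination: interpret the binary symbols by $\wedge$ and $\vee$, and the unary symbols by the identity.

Let $\mathcal F_2$ extend $\Sigma$ with fresh constants $\#_0,\#_1$ and fresh binary symbols $g_0,g_1$.

**Theorem 20.** *Let $\mathcal R$ be monotone, or flat with a nontrivial model. Then every $(M,E)$-learner for $n$-state targets over $\mathcal F_2$ satisfies*
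$$(E+1)\log(M+n)=\Omega(n).$$

*Proof.* Let $B$ be the monotone or the nontrivial model. Put $b=|B|$, and assume $0,1\in B$. We work with words in $B^\ell$, where $\ell$ is chosen below.

For $x\in B^\ell$ and a word $w$ of length at most $\ell$, let $[x]_w$ be the shortest prefix of $x$ that is not a prefix of $w$. If $x=w$, put $[x]_w=w$. For $w\in B^\ell$, let $\theta_w$ relate $x$ and $y$ when $[x]_w=[y]_w$. We make $B^\ell$ into a model over $\mathcal F_2$ in which every $\theta_w$ is a congruence.

*Monotone advice.* Order $\{0,1\}^\ell$ lexicographically. Express the operations of $B$ using $\wedge,\vee,0,1$, and interpret them using minimum, maximum and the two extreme words. A bounded chain satisfies all identities of the two-element bounded lattice, so this is a model. The classes of $\theta_w$ are intervals, so $\theta_w$ is a congruence.

*Flat advice.* For $|u|<\ell$, let $x\langle u\rangle$ be the last letter of $[x]_u$. Define $y=f(x^1,\dots,x^r)$ letter by letter:
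$$y_j=f^B\big(x^1\langle u\rangle,\dots,x^r\langle u\rangle\big),\qquad\text{where }u=y_1\cdots y_{j-1}.$$
In particular, a constant denotes a word with all letters equal to its value in $B$.

Suppose that the value of one side of a flat rule begins with $u$. Its next letter is obtained by evaluating that side in $B$, with the word $x$ assigned to each variable replaced by $x\langle u\rangle$. This also holds when the side is a variable. By induction on the position, both sides have the same value, so $B^\ell$ is a model.

As long as $u$ is a proper prefix of $w$, the letter $x\langle u\rangle$ is determined by $[x]_w$. Hence $[y]_w$ is determined by $[x^1]_w,\dots,[x^r]_w$, and $\theta_w$ is a congruence.

*The new symbols.* For $e\in\{0,1\}$, let $\#_e=e0\cdots0$. If $x$ and $y$ first differ at a position $j<\ell$, let
$$g_e(x,y)=x_1\cdots x_j\,e\,0\cdots0.$$
Otherwise let $g_e(x,y)=x$.

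If $[x]_w=[y]_w$, the result also begins with this prefix and lies in the same class. If $[x]_w\neq[y]_w$, neither is a prefix of the other. They then determine the first position $j$ at which $x,y$ differ and the word $x_1\cdots x_j$, and hence the result. So $g_e$ preserves $\theta_w$.

Every binary word of length $\ell$ is the value of a tree of size at most $2\ell$. To see this, put $t_e=\#_e$ and $t_{ue}=g_e(t_u,t_{u'})$, where $u'$ is $u$ with its last bit flipped. Then $t_u$ has the value $u0\cdots0$ and uses at most two nodes per level.

*The targets.* Put $s=\lceil\log(2(M+n))\rceil$, $\ell=2s$ and $k=\lfloor n/(b\ell)\rfloor$. Suppose that $E<k$. Fix distinct words $u_1,\dots,u_k\in\{0,1\}^s$, and obtain $w_i$ by appending $s$ independent uniform bits to $u_i$. Let $T_i$ consist of the trees whose value begins with $u_i$, and let $L_i$ consist of those with value $w_i$.

The class of $x$ in the congruence $\bigcap_i\theta_{w_i}$ is determined by the longest of the prefixes $[x]_{w_i}$. Each such prefix is a proper prefix of some $w_i$ followed by one letter. So there are at most $k\ell b\le n$ classes, and each $\{w_i\}$ is one of them. Hence $\bigcup_iL_i$ is an $n$-state target.

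Lemma 8 gives $2/3\le(M+k)2^{-s}\le1/2$, a contradiction. Thus $E\geq k$, and $E+1>n/(b\ell)$. ∎

For polynomial $M$, such advice saves at most a factor $O(\log n)$ over the $n$ equivalence queries that suffice without advice. Note also that the two Maltsev rules for a ternary symbol are flat. So tabularity cannot be dropped from Theorem 18(1).

## 6 Recognizing strong advice

Given a table, one can compute its ternary term operations by closing the projections under the basic operations. By Theorem 18, it is therefore decidable whether its laws replace equivalence queries. For advice given by rules, there is no effective criterion.

**Theorem 21.** *It is undecidable whether a given finite set of rules replaces equivalence queries.*

*Proof.* McKenzie [18] proved that it is undecidable whether a finite set of identities $\mathcal R_0$ has a finite model with at least two elements. We reduce from this problem.

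Take fresh symbols $e,h,q$ of arities $1,2,3$. For a term $t$, let $t^e$ result from inserting $e$ above every node of $t$, including the variables. Let $\mathcal R$ consist of the rules $l^e\to r^e$ for $l\approx r$ in $\mathcal R_0$, together with
$$h(e(X),X)\to X,\qquad q(Y,Y,Z)\to h(e(Y),Z),$$
$$q(q(X,Y,Z),Z,Y)\to h\big(e(Y),h(e(Z),X)\big).$$

Suppose that $\mathcal R_0$ has no nontrivial model. In every model of $\mathcal R$, the image of $e$ with the operations $e\circ f$ is a model of $\mathcal R_0$. So $e$ is constant, and $h(e(y),x)=h(e(x),x)=x$. The rules (2) follow. By Proposition 19 and Lemma 6, $\mathcal R$ replaces equivalence queries.

Conversely, let $B$ be a nontrivial model of $\mathcal R_0$. Order it linearly, with least element $b_0$. It becomes a model of $\mathcal R$ when $e$ is the identity and $h,q$ return the minimum of their arguments. Another model is $\mathbb Z_2$, with $h(x,y)=y$, $q(x,y,z)=x+y+z$, and all other operations constantly $0$.

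In their product, consider
$$S=\{(b,i): i=0\text{ or }b=b_0\}.$$
If an operation applied to elements of $S$ returns second coordinate $1$, then it is $h$ or $q$, and one argument is $(b_0,1)$. The first coordinate of the result is then $b_0$. So $S$ is a subalgebra.

For $b\ne b_0$, a Maltsev term would map $(b_0,1),(b_0,0),(b,0)$ to $(b,1)\notin S$. Hence $B\times\mathbb Z_2$ has no Maltsev term. By Lemma 14, $\mathcal R$ does not replace equivalence queries. ∎

## 7 Conclusions

Rewriting advice replaces equivalence queries exactly when it is samplable. For the laws of a finite algebra, this happens exactly when the algebra has a Maltsev term, and learning then takes polynomial time. This suggests an objective for the synthesis of advice discussed in [14]: look for rules that yield samplers. Short rules are a poor objective in the worst case, since nontrivial flat rules leave almost linearly many equivalence queries.

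Several questions remain open. The exponent in Theorem 18 grows with the number of subalgebras and congruences of the table, and we have not tried to make it practical. We do not know whether the learner can be derandomized, or whether all finite samplable advice is efficiently samplable. For tables without a Maltsev term, the exact number of equivalence queries lies between $\Omega(\log n)$ and $n$ and remains to be classified. Finally, we have not treated the one-sided advice of [10, 14].
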